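# On the Price of Stability in Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for predictors built on sparse codes depend on the codes being stable. Stability is usually deduced from incoherence of the dictionary and a margin condition on the data. We show that sparse, stable codes exist for every dictionary, and we determine what they cost. If each point in the absolute convex hull of $k$ atoms is within $\varepsilon$ of the span of $s$ atoms, then a Lipschitz encoder attains the same error with $O(s\log k\,(\log\log k)^2)$ atoms. The factor $\log k$ is necessary even for continuity. In the worst case over dictionaries, the optimal sparsity is $\Theta(\varepsilon^{-2}\log(e+k\varepsilon^2))$ for $k\ge\varepsilon^{-2}$, and our Lipschitz constant is optimal up to an arbitrarily small loss in the exponent. For the LASSO itself, a slight random shrinkage of the atoms of any dictionary produces sparsity and margin on all inputs at once. The resulting sparsity $O(\lambda^{-2}\log^2k)$ cannot in general be improved by another choice of shrinkage factors. All bounds are dimension-free.

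## 1 Introduction

Predictive sparse coding represents a point $x$ by a code $z$ with few non-zeros, such that $x\approx Dz$ for a dictionary $D$, and applies a linear predictor to $z$. Mehta and Gray (2012) identified the main obstacle to analyzing such predictors: the code can jump even when the reconstruction error hardly moves. They proved that LASSO codes are stable under three conditions: the code is sparse, small subdictionaries are well conditioned, and the inactive atoms are inactive by a margin. Conditions of this kind also underlie the transfer bounds of Kumagai (2016) and the robustness certificates of Sulam, Muthukumar and Arora (2020).

Without such conditions, the familiar encoders guarantee only one of sparsity and stability. Maurey's sampling argument (Pisier, 1981) gives sparse codes for any dictionary, but no continuity. The elastic net (Zou and Hastie, 2005) and entropic regularization (Bradley and Bagnell, 2009) give stable codes, but may use every atom.

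This paper asks whether the two properties are compatible for an arbitrary dictionary, and how many extra atoms stability requires.

**Contributions.**

1. For every dictionary, any sparse encoder can be replaced by a Lipschitz encoder with the same worst-case error and a factor $O(\log k\,(\log\log k)^2)$ more atoms. (Theorem 1)
2. The factor $\log k$ is unavoidable. The worst-case sparsity of our encoder is optimal up to a constant, and its Lipschitz constant is nearly optimal. (Theorem 2)
3. After a small random rescaling of any dictionary, the sparsity and margin conditions of Mehta and Gray hold on the entire unit ball. They persist under dictionary perturbations whose size is linear in the margin. (Theorem 3 and Corollary 4)
4. The $\log^2k$ factor in that result is necessary, and no encoder is both sparse and continuous over the whole space of dictionaries. (Theorem 5 and Proposition 6)

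### 1.1 The stable sparse coding problem

Let $B$ be the unit ball of $\mathbb R^d$ and $\|\cdot\|$ the Euclidean norm. A dictionary is a matrix $D=(D_1,\dots,D_k)$ with $k\ge2$ atoms $D_j\in B$. Nothing else is assumed, so atoms may be nearly parallel or repeated. No upper bound below depends on $d$. The signals to be coded form the set
$$K_D:=\{Dz:\|z\|_1\le1\}.$$
Other $\ell_1$ budgets follow by scaling. The problem is to choose a sparse, accurate code for each $x\in K_D$ that varies slowly with $x$.

We consider two settings. In the *unrestricted setting* the encoder may be any map. In the *LASSO setting* the code must minimize
$$\tfrac12\|x-Dz\|^2+\lambda\|z\|_1. \tag{1}$$
A vector $z$ minimizes (1) exactly when its residual $r=x-Dz$ satisfies
$$|\langle D_j,r\rangle|\le\lambda\ \text{ for all }j,\qquad \langle D_j,r\rangle=\lambda\,\mathrm{sign}(z_j)\ \text{ when }z_j\ne0. \tag{2}$$
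All minimizers have the same residual, and $\|r\|\le\|x\|$.

Logarithms are natural. The letters $C,c$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Their values may change from line to line.

## 2 Conditions and main results

**Definition 1 (Stable encoder).** A map $\varphi:\mathbb R^d\to\mathbb R^k$ is an *$(S,\varepsilon,L)$-encoder* for $D$ if, for all $x,x'$,
$$\|\varphi(x)\|_0\le S,\qquad \|\varphi(x)\|_1\le1,$$
$$\|x-D\varphi(x)\|\le \mathrm{dist}(x,K_D)+\varepsilon,\qquad \|\varphi(x)-\varphi(x')\|_1\le L\|x-x'\|.$$

Stability is measured in $\ell_1$, so every predictor $\langle w,\varphi(\cdot)\rangle$ with $\|w\|_\infty\le1$ is $L$-Lipschitz. The benchmark is the best sparsity available with no restriction on continuity or on the size of the coefficients.

**Definition 2 (Unconstrained sparsity).** $s_D(\varepsilon)$ is the least $s\ge1$ such that every $x\in K_D$ is within $\varepsilon$ of the span of some $s$ atoms.

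Maurey's argument gives $s_D(\varepsilon)\le\lceil\varepsilon^{-2}\rceil$. For structured dictionaries it can be far smaller.

**Definition 3 (Uniform margin).** Following Mehta and Gray, $\mathrm{margin}_s(D,x)$ is the $(s+1)$th smallest of the numbers $\lambda-|\langle D_j,r\rangle|$, where $r$ is the residual of (1). It is $+\infty$ if $s\ge k$. The *uniform margin* is
$$\mathrm{margin}_s(D):=\inf_{x\in B}\mathrm{margin}_s(D,x).$$

By (2), a positive uniform margin forces every LASSO code of every $x\in B$ to be $s$-sparse.

### 2.1 Main results

Write $\Lambda:=\sqrt{\log 2k}/\varepsilon$ and $\ell_s:=\log(ek/s)$.

**Theorem 1 (Stabilization).** *Let $D$ be any dictionary, let $\varepsilon,\alpha\in(0,1]$, and put $s=s_D(\varepsilon)$. Then $D$ has an $(S,\varepsilon,C_\alpha\Lambda^{1+\alpha})$-encoder with*
$$S\le\frac C\alpha\min\left\{s\,\ell_s\log^2(e\ell_s),\ \ \frac{\log(e+k\varepsilon^2)}{\varepsilon^2}\right\}.$$

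*Proof sketch.* The full proof, in Section 4, has three parts.

1. In $\mathbb R^n$, random prices on the atoms and a weak entropy-like penalty give Lipschitz codes with $O(n/\alpha)$ non-zeros.
2. A random projection reduces $K_D$ to a dimension $n$ determined by a local Gaussian width.
3. A halving argument bounds that width in terms of $s_D(\varepsilon)$. ∎

**Theorem 2 (Cost of Continuity).** *Let $\varepsilon\le1/4$ and $k\ge\varepsilon^{-2}$, and put $S_*=\varepsilon^{-2}\log(e+k\varepsilon^2)$. There is a dictionary $D$ with $k$ atoms such that every $\varphi:K_D\to\mathbb R^k$ with $\sup_x\|x-D\varphi(x)\|\le\varepsilon$ satisfies the following.*

*(a) If $\varphi$ is continuous, some code has at least $cS_*$ non-zeros.*

*(b) If $\varphi$ is $L$-Lipschitz into $\ell_1$, then $L\ge c\sqrt{S_*}$, however dense the codes are.*

For the LASSO setting, fix $\lambda,\kappa\in(0,1]$ and $\delta\in(0,1)$. Draw independent standard exponential variables $\zeta_1,\dots,\zeta_k$ and set
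$$\tau:=\frac{\kappa\lambda}{\log(2k/\delta)},\qquad \lambda_j:=\max\{\lambda,\ (1+\kappa)\lambda-\tau\zeta_j\},\qquad \tilde D_j:=\frac{\lambda}{\lambda_j}D_j. \tag{3}$$
Each atom moves by at most $\kappa$. Up to a rescaling of the coefficients, coding with $\tilde D$ is the same as coding with $D$ under the penalty $\sum_j\lambda_j|z_j|$. The latter code minimizes (1) to within a factor $1+\kappa$.

**Theorem 3 (Uniform Margin).** *Let $D$ be any dictionary and $s=\lceil C/\tau^2\rceil$. With probability at least $1-\delta$, every dictionary $D'$ satisfies*
$$\mathrm{margin}_s(D')\ \ge\ \tau-2\max_j\|D'_j-\tilde D_j\|.$$

A ridge term supplies the remaining condition, good conditioning. For $\gamma\in(0,1]$ define
$$\varphi^\gamma_{D}(x):=\arg\min_z\ \tfrac12\|x-Dz\|^2+\sum_j\lambda_j|z_j|+\tfrac\gamma2\|z\|^2 .$$

**Corollary 4 (Sparse Elastic Net).** *Let $D$ be any dictionary. With probability at least $1-\delta$, the following hold for all $x,x'\in B$ and all $D',D''$ whose atoms are within $\tau/4$ of the corresponding atoms of $D$:*

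*(i) $\|\varphi^\gamma_{D'}(x)\|_0\le C/\tau^2$;*

*(ii) $\|\varphi^\gamma_{D'}(x)-\varphi^\gamma_{D''}(x')\|\le\gamma^{-1/2}\|x-x'\|+2\gamma^{-1}\|D'-D''\|_{\mathrm{op}}$;*

*(iii) $\varphi^\gamma_D(x)$ is within Euclidean distance $\sqrt{\kappa/(2\gamma)}$ of the ordinary elastic net code, for which all $\lambda_j=\lambda$.*

The last two results show the limits of this approach.

**Theorem 5 (Cost of Rescaling).** *Suppose $k^{-1/5}\le\lambda\le c/\log k$. There is a dictionary of $k$ linearly independent atoms such that, for any factors $\beta_j\in[1/2,1]$, the LASSO with atoms $\beta_jD_j$ has at least $c\lambda^{-2}\log^2k$ non-zeros at some $x\in B$.*

**Proposition 6 (No Global Encoder).** *Suppose $\varphi(D,x)\in\mathbb R^k$ is continuous in $D\in B^k$, and $\|x-D\varphi(D,x)\|<1$ whenever $x\in K_D$. Then some code has $k$ non-zeros.*

### 2.2 Discussion of the theorems

Take $k\ge\varepsilon^{-3}$, and $\lambda$ as in Theorem 5. The optimal sparsity levels, up to constants, are as follows.

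| Encoder | Orthonormal atoms | Worst dictionary |
|---|---|---|
| Arbitrary, error $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Continuous or Lipschitz, error $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log k$ |
| LASSO on $B$, best rescaling in $[1/2,1]$ | $\lambda^{-2}$ | $\lambda^{-2}\log^2k$ |

In this range the lower bound on the Lipschitz constant is $c\Lambda$, against the upper bound $C_\alpha\Lambda^{1+\alpha}$.

Mehta and Gray measure the margin on samples, and their theorem tolerates perturbations of operator norm at most $\tau^2\lambda/43$. They conjectured that the dependence on $\tau$ should be linear. Theorem 3 needs no sample and gives linear dependence for the uniform margin. We make no claim about their pointwise version.

The weights (3) can be drawn after the dictionary is trained. By Corollary 4, an elastic net predictor with weight vector $w$ is therefore uniformly within $\|w\|\sqrt{\kappa/(2\gamma)}$ of a predictor whose codes are stable and sparse on every input in $B$. Unequal penalties are essential, since the ordinary elastic net spreads its code over all copies of a repeated atom.

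**Earlier work.** The closest general result is that of Cohen, DeVore, Petrova and Wojtaszczyk (2020). They obtain Lipschitz approximation at the entropy rate in Hilbert space, and we borrow their combination of random projection and Kirszbraun extension. Their decoder is an abstract Lipschitz map, whereas ours must be a sparse combination of prescribed atoms.

Mere continuity at the second sparsity level in Theorem 1 can be deduced from the Gelfand width estimate of Carl and Pajor (1988), by triangulating a projection of $K_D$. That argument controls no modulus of continuity. The corresponding Gaussian width bound is due to Bellec (2019). Theorem 2(a) applies the Bernstein width principle of DeVore, Howard and Micchelli (1989) to a standard polytope.

Meinshausen and Bühlmann (2010) introduced random LASSO weights for variable selection and analyzed them under sparse eigenvalue conditions. Stability from a ridge term is standard; see Chaudhry, Yano and Monod (2026) for a recent use in sparse autoencoders. The new part of Corollary 4 is (i). The impossibility theorem of Xu, Caramanis and Mannor (2012) concerns different notions, namely stability under removal of a training example and the discarding of duplicate features.

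## 3 Tools

Throughout, $g$ is a standard Gaussian vector, and $W(T):=\mathbb E\sup_{u\in T}\langle g,u\rangle$ is the Gaussian width of $T$.

The first lemma is familiar from clustering with exponential shifts (Miller, Peng, Vladu and Xu, 2015). Kalai and Vempala (2005) and Kelner and Spielman (2006) use exponential perturbations in related ways.

**Lemma 1 (Near Ties).** *Fix $v\in\mathbb R^N$, $\omega>0$ and an integer $t\ge1$, and let the $\zeta_j$ be independent standard exponentials. The probability that more than $t$ of the scores $v_j+\zeta_j$ are within $\omega$ of the largest is at most $\omega^t$.*

*Proof.* Assume $N>t$. Condition on which indices have the $t$ largest scores, and on the values of all other scores. Let $M$ be the largest of those other scores. The top $t$ scores are then independent, each distributed as $\max(M,v_j)$ plus a standard exponential. The event requires all of them to be at most $M+\omega$, which has probability at most $(1-e^{-\omega})^t$. ∎

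**Lemma 2 (Sparse Spans).** *Given $k$ vectors and $1\le s\le k$, let $M(g)=\max_V\|P_Vg\|$. Here $V$ ranges over spans of at most $3s$ of the vectors, and $P_V$ is orthogonal projection. Then $\mathbb EM(g)\le5\sqrt{s\ell_s}$. The same holds when $g$ is standard Gaussian on a subspace.*

*Proof.* It suffices to consider unions of three $s$-sets, of which there are at most $e^{3s\ell_s}$. Each $\|P_Vg\|$ is 1-Lipschitz in $g$ and has mean at most $\sqrt{3s}$. Gaussian concentration bounds the expected maximum by $\sqrt{3s}+\sqrt{6s\ell_s}$. ∎

We also use three published results.

- **Matrix deviation** (Liaw, Mehrabian, Plan and Vershynin, 2017). If $G$ is $n\times d$ with independent $\mathcal N(0,1/n)$ entries and $T=-T$ is bounded, then $\mathbb E\sup_{u\in T}\big|\|Gu\|-\|u\|\big|\le CW(T)/\sqrt n$.
- **Lipschitz extension** (Kirszbraun, 1934). A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
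- **Change of measure** (Donsker and Varadhan, 1975). For probability measures $\pi,\pi'$ and bounded measurable $Z$, we have $\mathbb E_{\pi'}Z\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^Z$.

## 4 Unrestricted setting

### 4.1 Stable codes in low dimension

Carathéodory's theorem writes each point of a polytope in $\mathbb R^n$ using $n+1$ vertices. With a constant factor more vertices and a small error, the coefficients can be made Lipschitz, with a constant that does not depend on the shape of the polytope. Let $\Delta_N$ be the probability simplex in $\mathbb R^N$.

**Lemma 3 (Lipschitz Carathéodory).** *Let $A=(a_1,\dots,a_N)$ have $N\ge4$ columns in the unit ball of $\mathbb R^n$, and let $\varepsilon,\alpha\in(0,1]$. Put $R=6\log N/\varepsilon$ and $t=n+\lceil2n/\alpha\rceil$. There is a map $\psi:A\Delta_N\to\Delta_N$ with $\|\psi(y)\|_0\le t$, $\|y-A\psi(y)\|\le\varepsilon$, and*
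$$\|\psi(y)-\psi(y')\|_1\le \frac{CR^{\alpha/2}\sqrt{\log N\,\log(1+2t)}}{\varepsilon}\,\|y-y'\|.$$

*Proof.* **Prices.** Set $\omega=(9R)^{-\alpha}/3$, draw independent standard exponentials $\zeta_j$, and define scores $u_j(\theta)=\langle a_j,\theta\rangle+\zeta_j$. Take an $\omega$-net of the ball $\|\theta\|\le R$ with at most $(3R/\omega)^n$ points. By Lemma 1, the probability that some net point has more than $t$ scores within $3\omega$ of the largest is at most
$$(3R/\omega)^n(3\omega)^t=(9R)^n(3\omega)^{t-n}\le(9R)^{-n}<1/4.$$
Also, $\max_j\zeta_j>2\log N$ has probability at most $1/4$. Fix an outcome avoiding both events. Moving to the nearest net point changes each score by at most $\omega$. Hence
$$\text{for every }\|\theta\|\le R,\text{ at most }t\text{ scores are within }\omega\text{ of the largest.} \tag{4}$$

**The encoder.** Put
$$\eta=\frac{\varepsilon^2}{6\log N},\qquad \beta=\frac{\omega}{\log(1+2t)},\qquad h(u)=\int_0^u\log(1+2tv)\,dv,$$
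and define
$$\psi(y)=\arg\min_{z\in\Delta_N}\ \tfrac12\|y-Az\|^2+\eta\sum_j\big(\beta h(z_j)-\zeta_jz_j\big).$$
The minimizer is unique because $h$ is strictly convex.

**Accuracy.** On $[0,1]$ we have $0\le\beta h(u)\le\omega u$. The sum in the objective therefore lies in $[-2\log N,\omega]$, an interval of length at most $3\log N$. Comparison with an exact representation of $y$ gives
$$\tfrac12\|y-A\psi(y)\|^2\le3\eta\log N=\varepsilon^2/2.$$

**Sparsity.** Let $z=\psi(y)$ and $\theta=(y-Az)/\eta$, so that $\|\theta\|\le R$. The optimality conditions provide a multiplier $\nu$ with
$$u_j(\theta)=\nu+\beta\log(1+2tz_j)\ \text{ if }z_j>0,\qquad u_j(\theta)\le\nu\ \text{ if }z_j=0.$$
All scores are at most $\nu+\omega$, and those on the support are at least $\nu$. By (4), $\|z\|_0\le t$.

**Stability.** Let $z'=\psi(y')$ and $v=z-z'$. Adding the first-order optimality inequalities of the two problems gives
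$$\eta\beta\sum_jv_j\log\frac{1+2tz_j}{1+2tz'_j}\le\langle y-y',Av\rangle-\|Av\|^2\le\tfrac14\|y-y'\|^2 .$$
By the mean value theorem, the $j$th summand is at least $v_j^2/m_j$, where $m_j=\frac1{2t}+z_j+z_j'$. The two supports contain at most $2t$ indices in total, and over these indices $\sum m_j\le3$. By Cauchy–Schwarz the sum is at least $\|v\|_1^2/3$. Thus $\|v\|_1^2\le3\|y-y'\|^2/(4\eta\beta)$, which is the stated bound. ∎

### 4.2 Reduction to the effective dimension

Define the *effective dimension*
$$n_D(\varepsilon):=1+\frac{W(K_D\cap\varepsilon B)^2}{\varepsilon^2}.$$
Since $W(K_D)\le\sqrt{2\log2k}$, we always have $n_D(\varepsilon)\le3\Lambda^2$.

**Lemma 4 (Dimension Reduction).** *For $\varepsilon,\alpha\in(0,1]$, every dictionary has a $(Cn_D(\varepsilon)/\alpha,\ \varepsilon,\ C_\alpha\Lambda^{1+\alpha})$-encoder.*

*Proof.* Write $K=K_D$ and $\varepsilon_0=\varepsilon/14$. Projection onto $K$ is 1-Lipschitz, so it suffices to construct the encoder on $K$.

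Apply the matrix deviation inequality to $T=2(K\cap\varepsilon_0B)$ with $n=\lceil Cn_D(\varepsilon)\rceil$. This yields a linear map $G:\mathbb R^d\to\mathbb R^n$ that changes norms on $T$ by at most $\varepsilon_0$. Any $u\in2K$ of norm above $2\varepsilon_0$ can be scaled down to a point of $T$ of norm exactly $2\varepsilon_0$. Consequently, for all $u\in2K$,
$$\|Gu\|\le\tfrac32\max\{\|u\|,2\varepsilon_0\},\qquad\|u\|\le2\max\{\|Gu\|,\varepsilon_0\}. \tag{5}$$

Take a maximal $2\varepsilon_0$-separated subset of $K$. By (5), $G$ is $\frac32$-Lipschitz on it. Extend this restriction by Kirszbraun's theorem and then project onto $GK$. The result is a $\frac32$-Lipschitz map $\Phi:K\to GK$ that agrees with $G$ on the subset. Each $x\in K$ is within $2\varepsilon_0$ of some point $p$ of the subset, so
$$\|\Phi(x)-Gx\|\le\|\Phi(x)-\Phi(p)\|+\|G(p-x)\|\le6\varepsilon_0 .$$

By (5), the $2k$ vectors $\pm\frac23GD_j$ lie in the unit ball. Apply Lemma 3 to them with parameters $\frac23\varepsilon_0$ and $\alpha/2$. Undo the scaling, and subtract the coefficient of $-GD_j$ from that of $GD_j$. This gives a map $\psi$ from $GK$ into the $\ell_1$ unit ball with
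$$\|\psi(y)\|_0\le Cn/\alpha,\qquad\|y-GD\psi(y)\|\le\varepsilon_0 .$$
Both $R$ and $n$ are at most $C\Lambda^2$. The Lipschitz constant of $\psi$ is therefore at most
$$C\Lambda^{1+\alpha/2}\sqrt{\log(C\Lambda^2/\alpha)}\le C_\alpha\Lambda^{1+\alpha}.$$

Set $\varphi=\psi\circ\Phi$. For $x\in K$, the vector $u=x-D\varphi(x)$ lies in $2K$ and has $\|Gu\|\le7\varepsilon_0$. By (5), $\|u\|\le14\varepsilon_0=\varepsilon$. ∎

### 4.3 Sparse approximability bounds the effective dimension

This step converts a hypothesis with no regularity in it into the geometric bound that Lemma 4 needs. In both lemmas below, $s_D(\varepsilon)\le s\le k$.

**Lemma 5 (Flattening).** *There is a subspace $F$ with $\dim F\le Cs\ell_s$ and $\max_j\mathrm{dist}(D_j,F)\le C\varepsilon\sqrt{s\ell_s}$.*

*Proof.* Let $N=\lceil400s\ell_s\rceil$. If $D$ has rank at most $2N$, take $F$ to be its range. Otherwise choose $2N$ atoms whose Gram matrix $\Gamma$ has maximal determinant, and let $F$ be their span. Let $h_i$ be the distance from the $i$th chosen atom to the span of the others, and put $\rho=\min_ih_i$. Every atom is within $\rho$ of $F$, since otherwise an exchange would increase the determinant.

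We have $\mathrm{tr}\,\Gamma^{-1}=\sum_ih_i^{-2}\le2N/\rho^2$, so at least $N$ eigenvalues of $\Gamma$ are at least $\rho^2/2$. The $\ell_1$ unit ball of $\mathbb R^{2N}$ contains the Euclidean ball of radius $(2N)^{-1/2}$. Hence $K_D$ contains the centered ball of radius $b=\rho/(2\sqrt N)$ in some $N$-dimensional subspace.

Let $g$ be standard Gaussian on that subspace. The point $bg/\|g\|$ is within $\varepsilon$ of a span of $s$ atoms, so $(1-\varepsilon/b)\|g\|\le M(g)$. Now $\mathbb E\|g\|\ge\sqrt N/2\ge10\sqrt{s\ell_s}$, while $\mathbb EM(g)\le5\sqrt{s\ell_s}$ by Lemma 2. Therefore $b\le2\varepsilon$, that is, $\rho\le4\varepsilon\sqrt N$. ∎

The next proof rests on one observation: any rule for choosing sparse approximants is nearly affine at midpoints, and its defect is both short and sparse. Iterating over midpoints is an idea from the theory of approximately convex functions (Hyers and Ulam, 1952).

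**Lemma 6 (Halving).** *We have $n_D(\varepsilon)\le Cs\ell_s\log^2(e\ell_s)$. If $s\ge\varepsilon^{-2}$, then $n_D(\varepsilon)\le Cs\ell_s$.*

*Proof.* Let $F$ be any subspace, let $P$ be the projection onto $F^\perp$, and let $\rho=\max_j\|PD_j\|$. Projecting the approximants for $D$ shows that each $y\in K_{PD}$ has an approximant $Q(y)$, in the span of $s$ atoms of $PD$, with $\|y-Q(y)\|\le\varepsilon$.

Fix $g$, and let $M=M(g)$ be the quantity in Lemma 2 for the atoms of $PD$. We claim that whenever $y$ is an average of $2^is$ vectors from $\{0,\pm PD_1,\dots,\pm PD_k\}$, with repetitions allowed,
$$\langle g,y-Q(y)\rangle\le(2i+1)\varepsilon M. \tag{6}$$
For $i=0$, the vector $y-Q(y)$ lies in a span of $2s$ atoms and has norm at most $\varepsilon$, so (6) holds. For $i>0$, write $y=(y_1+y_2)/2$, where $y_1$ and $y_2$ each average half of the vectors. Then
$$y-Q(y)=\frac{y_1-Q(y_1)}2+\frac{y_2-Q(y_2)}2+\left[\frac{Q(y_1)+Q(y_2)}2-Q(y)\right].$$
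The bracket lies in a span of $3s$ atoms, and the identity shows that its norm is at most $2\varepsilon$. Its inner product with $g$ is thus at most $2\varepsilon M$, which proves (6) by induction. Since $\|Q(y)\|\le\|y\|+\varepsilon$, it follows that
$$\langle g,y\rangle\le\big(\|y\|+(2i+2)\varepsilon\big)M. \tag{7}$$

Let $i\ge0$ be the least integer with $2^is\ge\rho^2/\varepsilon^2$, and let $u\in K_D\cap\varepsilon B$. Write $Pu$ as the mean of a distribution on $\{0,\pm PD_j\}$, and let $Y$ be the average of $2^is$ independent draws from it. Then
$$\mathbb EY=Pu,\qquad \mathbb E\|Y\|^2\le\varepsilon^2+\frac{\rho^2}{2^is}\le2\varepsilon^2.$$
Averaging (7) over $Y$ gives $\langle g,u\rangle\le\varepsilon\|P_Fg\|+(2i+4)\varepsilon M$. This holds for all $u$ and $g$, so by Lemma 2,
$$W(K_D\cap\varepsilon B)\le\varepsilon\sqrt{\dim F}+5(2i+4)\,\varepsilon\sqrt{s\ell_s}.$$

With $F$ from Lemma 5 we have $\rho^2/\varepsilon^2\le Cs\ell_s$, and hence $i\le C\log(e\ell_s)$. If $s\ge\varepsilon^{-2}$, take $F=\{0\}$, for which $i=0$. ∎

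*Proof of Theorem 1.* The first bound follows from Lemmas 4 and 6. For the second, if $\lceil\varepsilon^{-2}\rceil\le k$, use the second part of Lemma 6 with $s=\lceil\varepsilon^{-2}\rceil$. Otherwise $n_D(\varepsilon)\le1+k\le2\varepsilon^{-2}$. In both cases $n_D(\varepsilon)\le C\varepsilon^{-2}\log(e+k\varepsilon^2)$, and Lemma 4 applies. ∎

## 5 LASSO setting

Call $r\in B$ *feasible* for $D$ if $|\langle D_j,r\rangle|\le\lambda$ for all $j$. By (2), the feasible vectors are exactly the residuals of points in $B$, because a feasible $r$ is the residual of $x=r$.

**Lemma 7 (Linear Perturbation).** *If $\max_j\|D_j-D_j'\|\le\rho$, then $\mathrm{margin}_s(D')\ge\mathrm{margin}_s(D)-2\rho$.*

*Proof.* Assume $s<k$ and put $m=\mathrm{margin}_s(D)\ge0$. If $r$ is feasible for $D'$, then $\lambda r/(\lambda+\rho)$ is feasible for $D$. So for all but at most $s$ indices,
$$|\langle D_j',r\rangle|\le(1+\rho/\lambda)(\lambda-m)+\rho\le\lambda-m+2\rho .\qquad∎$$

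It remains to count nearly tight constraints, simultaneously for all feasible vectors. A covering argument would cost an additional logarithm. We use instead the Gaussian change of measure from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002).

**Lemma 8 (Slack Profile).** *Fix $\nu\in\mathbb R$ and put $u_j(\theta)=|\langle D_j,\theta\rangle|-\nu+\zeta_j$. With probability at least $1-\delta$, every $\theta\in\mathbb R^d$ with $\max_ju_j(\theta)\le0$ satisfies*
$$\sum_je^{2u_j(\theta)}\le300\left(8\|\theta\|^2+\log\frac1\delta\right).$$

*Proof.* Let $f(u)=e^{2u}/30$ for $u\le1$, and $f(u)=-1$ for $u>1$. We first check that $\mathbb Ee^{f(v+\zeta_j)}\le1$ for every real $v$. This is clear for $v>1$. For $v\le1$, the inequality $e^a-1\le2a$ on $[0,1]$ gives
$$\mathbb Ee^{f(v+\zeta_j)}-1\le\int_v^1\frac{e^{2u}}{15}e^{v-u}\,du-(1-e^{-1})e^{v-1}\le e^v\left(\frac e{15}-\frac{e-1}{e^2}\right)<0 .$$

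Put $Z(\theta)=\sum_jf(u_j(\theta))$ and $\pi=\mathcal N(0,I/16)$. By independence, Fubini's theorem and Markov's inequality, $\mathbb E_\pi e^Z\le1/\delta$ with probability at least $1-\delta$. On this event, changing measure to $\mathcal N(\theta,I/16)$ gives, for every $\theta$,
$$\mathbb E_gZ(\theta+g/4)\le8\|\theta\|^2+\log(1/\delta). \tag{8}$$

Suppose $u=u_j(\theta)\le0$. The perturbed score $u_j(\theta+g/4)$ differs from $u$ by at most $|\xi|$, where $\xi=\langle D_j,g\rangle/4$ has variance at most $1/16$. If $|\xi|\le1$, then $f$ of the perturbed score is at least $e^{2u-2}/30$. It can be negative only if $|\xi|>1-u$. Therefore
$$\mathbb E_gf\big(u_j(\theta+g/4)\big)\ge(1-2e^{-8})\frac{e^{2u-2}}{30}-2e^{-8(1-u)^2}\ge\frac{e^{2u}}{300},$$
where we used $e^{-8(1-u)^2}\le e^{-8}e^{2u}$. Sum over $j$ and apply (8). ∎

*Proof of Theorem 3.* With probability at least $1-\delta/2$, every $\zeta_j$ is at most $\log(2k/\delta)$, and then $\lambda_j=(1+\kappa)\lambda-\tau\zeta_j$. Intersect this event with that of Lemma 8, taken with $\nu=(1+\kappa)\lambda/\tau$ and failure probability $\delta/2$.

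Let $r$ be feasible for $\tilde D$ and put $\theta=r/\tau$. Then $u_j(\theta)=(|\langle D_j,r\rangle|-\lambda_j)/\tau\le0$, and
$$\lambda-|\langle\tilde D_j,r\rangle|=\frac{\lambda}{\lambda_j}\,\tau|u_j(\theta)|\ge\frac\tau2|u_j(\theta)| .$$
An index with slack below $\tau$ thus has $u_j(\theta)>-2$. By Lemma 8, the number of such indices is at most
$$300e^4\big(8\tau^{-2}+\log(2/\delta)\big)\le C\tau^{-2}.$$
Hence $\mathrm{margin}_s(\tilde D)\ge\tau$, and Lemma 7 completes the proof. ∎

*Proof of Corollary 4.* (i) Up to a rescaling of coordinates, $\varphi^\gamma_{D'}(x)$ is the LASSO code of $(x,0)\in\mathbb R^{d+k}$, with penalty $\lambda/\sqrt2$ and atoms $(\lambda/\lambda_j)(D_j',\sqrt\gamma e_j)/\sqrt2$. Apply Theorem 3 to the atoms $(D_j,\sqrt\gamma e_j)/\sqrt2$ with this penalty. The shrinkage factors are unchanged and $\tau$ becomes $\tau/\sqrt2$. The perturbation is at most $\tau/(4\sqrt2)$, so the margin stays positive.

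(ii) Let $z,z'$ be the two codes and $r,r'$ their residuals. Put $v=z-z'$ and $H=D'-D''$. Comparison with the zero code gives $\|r'\|\le1$ and $\|z'\|\le\gamma^{-1/2}$. Monotonicity of the subdifferential of the weighted $\ell_1$ norm gives $\gamma\|v\|^2\le\langle r,D'v\rangle-\langle r',D''v\rangle$. This rearranges to
$$a^2:=\gamma\|v\|^2+\|D'v\|^2\le\langle x-x'-Hz',D'v\rangle+\langle r',Hv\rangle .$$
Since $\|D'v\|\le a$ and $\|v\|\le a/\sqrt\gamma$, we obtain $a\le\|x-x'\|+2\|H\|_{\mathrm{op}}/\sqrt\gamma$, and (ii) follows.

(iii) Let $z_0$ be the ordinary elastic net code. Both objectives are $\gamma$-strongly convex, and their difference at $z$ lies between $0$ and $\kappa\lambda\|z\|_1$. Adding the two strong convexity inequalities gives $\gamma\|\varphi_D^\gamma(x)-z_0\|^2\le\kappa\lambda\|z_0\|_1\le\kappa/2$. ∎

## 6 Discussion and open problems

Sparse, stable coding does not require incoherence. Every dictionary admits it at an essentially logarithmic cost in sparsity, and every dictionary is close to one on which the LASSO has a margin at all inputs.

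Three questions remain open.

1. Can the factor $\log^2(e\ell_s)$ be removed from the dictionary-specific bound in Theorem 1?
2. Can the optimal sparsity and a Lipschitz constant of exactly $O(\Lambda)$ be attained together?
3. Theorem 1 competes with the worst-case $s$-term error over $K_D$. How many atoms does a stable encoder need to compete with the best $s$-term error of each individual signal?

## Appendix A: Proof of the Cost of Continuity Theorem

Let $p=\lfloor1/(16\varepsilon^2)\rfloor$, $q=\lfloor\log_5(k/p)\rfloor$ and $d=pq$. Then $p,q\ge1$ and $d\ge cS_*$. Split $\mathbb R^d$ into $p$ orthogonal blocks of dimension $q$. In each block, take as atoms a $\frac12$-net of the unit sphere with at most $5^q$ points. Repeat atoms to reach $k$.

The convex hull of each net contains the ball of radius $\frac12$ in its block. By Cauchy–Schwarz, $K_D\supseteq bB$ with $b=1/(2\sqrt p)\ge2\varepsilon$.

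(a) If $\|y\|\le b/2$, the continuous map $x\mapsto y+x-D\varphi(x)$ sends $bB$ into itself. Brouwer's theorem gives an $x$ with $D\varphi(x)=y$. The image of $D\varphi$ thus has non-empty interior, so it is not covered by the finitely many spans of fewer than $d$ atoms.

(b) On the sphere $\|x\|=b$ we have $\langle x,D\varphi(x)\rangle\ge b^2/2$. By the divergence theorem, the average of $\mathrm{div}(D\varphi)$ over $bB$ is at least $d/2$. Hence, at some point of differentiability,
$$\frac d2\le\sum_j\langle D_j,\nabla\varphi_j\rangle\le\sum_j\|\nabla\varphi_j\|=\sqrt{\frac\pi2}\ \mathbb E\sum_j|\langle\nabla\varphi_j,g\rangle|\le\sqrt{\frac\pi2}\,L\sqrt d .$$
Therefore $L\ge\sqrt{d/(2\pi)}$. ∎

## Appendix B: Proof of the Cost of Rescaling Theorem

Write $\ell=\log k$. We fix a small absolute constant $c_1$ below, and then take the constant $c$ of the statement small in terms of $c_1$. The assumed range of $\lambda$ then forces $k$ to be large. Put
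$$s=c_1\ell^2/\lambda^2\in[1,\sqrt k],\qquad N=\lfloor c_1\ell/\lambda^2\rfloor.$$

**The dictionary.** Choosing unit vectors at random gives $b_1,\dots,b_k\in\mathbb R^N$ with $|\langle b_i,b_j\rangle|\le C\sqrt{\ell/N}\le1/\ell$ for $i\ne j$. Set $D_j=(b_j,e_j)/\sqrt2$. These atoms are linearly independent. For the rescaled atoms $\beta_jD_j$, the constraints in (2) on a vector $r=(y,v)$ read
$$|\langle b_j,y\rangle+v_j|\le m_j:=\sqrt2\lambda/\beta_j .$$

**Many large correlations.** Let $g$ be standard Gaussian in $\mathbb R^N$ and put $\xi_j=\langle b_j,g\rangle$. Choose $\sigma>0$ so that, with $t_j=m_j/\sigma$, the count $X=\#\{j:|\xi_j|\ge t_j\}$ has mean $s$.

The $t_j$ are within a factor 2 of each other, and their average tail probability $s/k$ lies in $[k^{-1},k^{-1/2}]$. Standard Gaussian tail bounds give
$$\sqrt\ell/4\le t_j\le3\sqrt\ell,\qquad\sigma\le12\lambda/\sqrt\ell .$$

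A standard Gaussian pair whose correlation has absolute value $\varrho\le1/2$ has density at most $\sqrt3$ times that of two independent $\mathcal N(0,1+\varrho)$ variables. Here $\varrho t_j^2\le9$, so by Mills' ratio the larger variance changes each tail probability by at most a constant factor. Thus, for $i\ne j$,
$$\Pr(|\xi_i|\ge t_i,\ |\xi_j|\ge t_j)\le C\Pr(|\xi_i|\ge t_i)\Pr(|\xi_j|\ge t_j).$$
It follows that $\mathbb EX^2\le Cs^2$. The Paley–Zygmund inequality gives $\Pr(X\ge s/2)\ge p_0$, where $p_0>0$ does not depend on $c_1$.

**A short residual.** Define
$$v_j=-\sigma\,\mathrm{sign}(\xi_j)\,(|\xi_j|-t_j)_+,\qquad r=(\sigma g,v).$$
This vector satisfies every constraint, and $X$ of them hold with equality. From $\Pr(|\xi_j|\ge t+u)\le e^{-tu}\Pr(|\xi_j|\ge t)$ we get $\mathbb E(|\xi_j|-t)_+^2\le2t^{-2}\Pr(|\xi_j|\ge t)$. Hence
$$\mathbb E\|r\|^2\le\sigma^2\left(N+\frac{32s}\ell\right)\le144\cdot33\,c_1 .$$
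For small enough $c_1$, Markov's inequality gives $\Pr(\|r\|>1/2)<p_0$. So some outcome has both $\|r\|\le1/2$ and $X\ge s/2$.

For that outcome, put $z_j=\mathrm{sign}\langle D_j,r\rangle/(2k)$ on the tight constraints and $z_j=0$ elsewhere. Then $x=r+\sum_jz_j\beta_jD_j$ lies in $B$, and $z$ satisfies (2) for the rescaled dictionary. By linear independence it is the only LASSO solution. ∎

## Appendix C: Proof of Proposition 6

Fix a unit vector $x$. For $t$ on the boundary of $[-1,1]^k$, let $D(t)$ have atoms $t_jx$, and put $z(t)=\varphi(D(t),x)$. Since $x\in K_{D(t)}$, we have $|1-\langle t,z(t)\rangle|<1$, and so $\langle t,z(t)\rangle>0$. The segment from $t$ to $z(t)$ therefore avoids the origin.

It follows that $z(t)/\|z(t)\|$ is homotopic to the radial homeomorphism onto the unit sphere of $\mathbb R^k$. It has non-zero degree and is therefore onto. In particular, some $z(t)$ is a positive multiple of $(1,\dots,1)$. ∎

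## References

- Bellec, P. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*.
- Bradley, D. and Bagnell, J. A. (2009). Differentiable sparse coding. *NIPS 21*.
- Carl, B. and Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*
- Chaudhry, F., Yano, K. and Monod, A. (2026). Feature starvation as geometric instability in sparse autoencoders. arXiv:2605.05341.
- Cohen, A., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2020). Optimal stable nonlinear approximation. arXiv:2009.09907.
- DeVore, R., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.*
- Donsker, M. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*
- Hyers, D. and Ulam, S. (1952). Approximately convex functions. *Proc. AMS*.
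- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *JCSS*.
- Kelner, J. and Spielman, D. (2006). A randomized polynomial-time simplex algorithm for linear programming. *STOC*.
- Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*
- Kumagai, W. (2016). Learning bound for parameter transfer learning. arXiv:1610.08696.
- Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. *NIPS*.
- Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
- Mehta, N. and Gray, A. (2012). On the sample complexity of predictive sparse coding. arXiv:1202.4050.
- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *JRSS B*.
- Miller, G., Peng, R., Vladu, A. and Xu, S. C. (2015). Improved parallel algorithms for spanners and hopsets. *SPAA*.
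- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Sulam, J., Muthukumar, R. and Arora, R. (2020). Adversarial robustness of supervised sparse coding. arXiv:2010.12088.
- Xu, H., Caramanis, C. and Mannor, S. (2012). Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE TPAMI*.
- Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *JRSS B*.
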